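\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Randomized triggering for distributed optimization on oblivious time-varying directed graphs with free control messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often $m$ agents must transmit vectors in order to minimize a sum of Lipschitz convex costs over a time-varying directed graph that is strongly connected over windows of $B$ steps. A message is heard only by the current out-neighbors of its sender, who does not know who they are. The graph sequence is unknown but fixed in advance, the agents have labels and know $m$ and $B$, and control messages that are independent of the costs are not counted. We construct a randomized triggering rule that reaches relative accuracy $\varepsilon$ with an expected average of $O(B\log^3 m/\varepsilon)$ triggers per agent. It uses local proximal steps, control messages of $O(\log m)$ bits, and expected time $m^{O(1)}B/\varepsilon$. For span algorithms in dimension $\Omega(1/\varepsilon)$, we show that $\Omega(B/\varepsilon)$ triggers per agent are necessary in the worst case, and that the optimal number for deterministic rules is $\Theta(mB/\varepsilon)$.
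\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, event-triggered communication, time-varying directed graph, message complexity.
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, a group of agents minimizes the sum of their private costs by exchanging messages along the edges of a graph. The distributed subgradient method \cite{NOz} does this with doubly stochastic weights. The gradient-push algorithm \cite{NO}, which is based on push-sum \cite{KDG}, works on every uniformly strongly connected sequence of directed graphs.

In these methods every agent transmits at every step. Event-triggered methods \cite{KHT,CB} try to save energy by letting an agent remain silent until its state has moved by more than a threshold. Kim and Choi \cite{KC} combined this idea with gradient-push, using one trigger for the state vectors and another for the scalar push-sum weights, and proved convergence under summability conditions on the thresholds. Their theorems do not bound the number of triggers. They closed with the question of how the triggering should be chosen optimally, in view of the connectivity of the graphs and the number of agents.

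The number of communication \emph{rounds} is well understood. For Lipschitz convex costs and relative accuracy $\varepsilon$, it is of order $1/\varepsilon$ times a network factor on fixed graphs \cite{AS,SBBLM}. Kovalev et al.\ \cite{KBGF} obtained the optimal order $\chi/\varepsilon$ on time-varying networks with balanced gossip matrices, where the condition number $\chi$ can be of order $m$ or larger. The number of \emph{transmissions} has been studied in distributed computing. In a dynamic network that is connected at every step \cite{KLO}, flooding spreads one message with $O(m^2)$ local broadcasts. Ahmadi et al.\ \cite{AKKMP} showed that token forwarding needs $\Omega(m^2/\log^2m)$ local broadcasts per message, even after amortization, against an adversary who sees the random choices of the algorithm. None of these results gives a worst-case number of transmissions per agent that is sublinear in $m$.

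In this work we answer the question of \cite{KC}, up to a factor $\log^3m$, in the following model. The graph sequence is unknown, is fixed in advance, and is strongly connected over windows of $B$ steps. The agents have labels and know $m$ and $B$. We count the messages that carry vectors. We do not count control messages that, like the push-sum weights, are independent of the costs. Our main result is that an exact sum can be computed with $O(B\log^3m)$ expected triggers per agent on average, in polynomial expected time. This gives an optimization algorithm with $O(B\log^3m/\varepsilon)$ triggers per agent. For span algorithms in high dimension we prove a lower bound $\Omega(B/\varepsilon)$, and a tight lower bound $\Omega(mB/\varepsilon)$ when the triggers are deterministic. The algorithm is not a variant of gradient-push, and its running time is a polynomial of high degree. Its purpose is to determine the complexity.

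The difficulty is that senders are blind. A sender who could see its listeners would wait for an uninformed one, and a vector would be spread with $m-1$ triggers. On one-way links that change at every step, a sender learns who heard it only later, and the past graphs need not resemble the next one.

The proof has three parts. First, for independent random graphs, we show that a vector can be brought cheaply to a small random set of meeting points. This set depends on the law of the graph only through a list of pairs of agents. Second, we give a threshold rule that forwards a vector on an arbitrary sequence at a cost comparable to the cost for independent graphs. The rule balances the probability law of the position of the vector. Third, since there are only $m^2$ pairs, a list learned before a randomly chosen time interval is likely to remain valid during and after it.

Section II gives the model, the algorithm and the main results. Section III contains the estimates for independent graphs, and Section IV constructs the triggers for arbitrary sequences. Section V proves the bounds for optimization.

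We use the following notation. The set of agents is $\V=\{1,\dots,m\}$ with $m\ge2$, and $\V'=\V\setminus\{1\}$. We put $\ell=\lfloor\log_2m\rfloor+1$, so that $2^{\ell-1}\le m<2^\ell$ and $\ell\le m$. We write $\ov X=\V\setminus X$ and $x_+=\max\{x,0\}$. The norm is Euclidean, and $\prox_{\alpha g}(x)$ is the minimizer of $\alpha g(y)+\frac12\|y-x\|^2$. All constants in $O(\cdot)$ are absolute.

\section{Problem, algorithm, and main results}

\subsection{Problem statement}

The agents want to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^m f_i(x),
\end{equation}
where only agent $i$ has access to $f_i$.

\begin{ass}\label{costs}
Each $f_i$ is convex and $D$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.
\end{ass}

We call $x$ an \emph{$\varepsilon$-solution} if $f(x)-f(x^*)\le\varepsilon mDR$. The network at time $t\ge0$ is a directed graph $\mathcal G(t)$ on $\V$. A \emph{window} is a set of times $\{kB,\dots,(k+1)B-1\}$ with $k\ge 0$.

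\begin{ass}\label{graph}
The union of the graphs in each window is strongly connected. The sequence $\{\mathcal G(t)\}$ is oblivious, that is, it is fixed before the algorithm makes its random choices.
\end{ass}

Each agent knows its label, the time, and $m,B,D,R,\varepsilon$. At time $t$ it may also know its out-degree, but it is not told its out-neighbors. It can send two kinds of messages.
\begin{itemize}
\item A \emph{control message} may depend on the information just listed, on earlier out-degrees, on random bits, and on control messages received earlier. It may not depend on the costs.
\item A \emph{data message} is a finite list of labeled vectors in $\mathbb R^d$. Sending one is a \emph{trigger}. The decision to trigger may depend on everything the agent knows.
\end{itemize}
Both kinds are received only by the out-neighbors of the sender in $\mathcal G(t)$, who can use them from time $t+1$ on. We count triggers. Control messages and local computation are free.

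The update in \cite{KC} uses the last value sent by each current in-neighbor, even if the link was absent when that value was sent. We do not assume such access to earlier messages, and our lower bounds concern the model without it.

For the lower bounds we use the usual span restriction \cite{AS,SBBLM,KBGF}. Let $\mathcal M_i(t)$ be the smallest linear subspace that contains all vectors received by agent $i$ before time $t$ and is closed under $\prox_{\alpha f_i}$ for all $\alpha>0$ and under $\nabla f_i$ where it exists. A \emph{span algorithm} is one in which every vector sent or output by agent $i$ at time $t$ lies in $\mathcal M_i(t)$. Its agents may share random bits.

Algorithm \ref{outer} is the accelerated method of \cite{BT} applied to the Moreau envelopes of the costs. Here $\Pi_R$ is the projection onto the ball $\{\|x\|\le R\}$. What is new is the way the sum in line \ref{sumline} is computed.

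\begin{algorithm}
\caption{Accelerated method with randomized triggers}\label{outer}
\begin{algorithmic}[1]
\REQUIRE $K=\lceil2/\varepsilon\rceil$, $\alpha=2R/(DK)$, $x(0)=y(1)=0$, $\tau_1=1$.
\FOR{$k=1,\dots,K$}
\STATE Each agent $i$ computes $v_i=\prox_{\alpha f_i}(y(k))$.
\STATE Agent 1 collects $\sum_iv_i$ (Proposition \ref{gather}) and broadcasts it (Proposition \ref{broadcast}).\label{sumline}
\STATE Each agent sets $x(k)=\Pi_R\big(\frac1m\sum_iv_i\big)$, $\tau_{k+1}=\frac12\big(1+\sqrt{1+4\tau_k^2}\big)$ and $y(k+1)=x(k)+\frac{\tau_k-1}{\tau_{k+1}}\big(x(k)-x(k-1)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

The first theorem allows the agents to run any centralized first-order method.

\begin{thm}\label{sum}
Consider the model above under Assumption \ref{graph}, and let agent $i$ hold $v_i\in\mathbb R^d$. There is a randomized protocol that stops with probability one and gives $\sum_iv_i$ exactly to every agent. The expected total number of transmitted vectors, and hence of triggers, is $O(mB\log^3m)$. The expected time is $O(m^{58}B)$. Each control message has at most $\ell$ bits, and only agent 1 makes random choices.
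\end{thm}

We have not tried to reduce the exponent in the time bound.

\begin{thm}\label{upper}
Suppose that Assumptions \ref{costs} and \ref{graph} hold, and let $0<\varepsilon\le1$. With probability one, Algorithm \ref{outer} gives all agents the same $\varepsilon$-solution $x(K)$. It is a span algorithm, its expected time is $O(m^{58}B/\varepsilon)$, and its expected total number of triggers is
\[
O\big(mB\log^3m/\varepsilon\big).
\]
There is also a deterministic span algorithm that finds an $\varepsilon$-solution with $O(m^2B/\varepsilon)$ triggers.
\end{thm}

\begin{thm}\label{lower}
Let $m\ge6$, $B\geq 1$, $0<\varepsilon\le1/48$ and $d\ge1/(24\varepsilon)$. Consider a span algorithm such that the output $x$ of agent 1 satisfies $\E f(x)-f(x^*)\le\varepsilon mDR$ whenever Assumptions \ref{costs} and \ref{graph} hold.
\begin{enumerate}
\item On some instance, its expected number of triggers is at least $mB/(3000\,\varepsilon)$.
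\item If it is deterministic, then on some instance its number of triggers is at least $m^2B/(3000\,\varepsilon)$.
\end{enumerate}
Both instances have differentiable costs. No limit is placed on the time or on the size of messages.
\end{thm}

\section{Estimates for independent random graphs}

\subsection{The cost of reaching a set}

In this section $\mu$ is a probability distribution on strongly connected directed graphs on $\V$. Let $N(u)$ be the set consisting of $u$ and its out-neighbors in a graph drawn from $\mu$.

A \emph{strategy started at $v$} begins with $v$ as the only informed agent. It repeatedly chooses an informed agent $u$ to make a \emph{call}, which informs a fresh independent sample of $N(u)$. For nonempty $Y\subseteq\V$, let $c(v,Y)$ be the least expected number of calls needed to inform some agent of $Y$. This is the value of a finite stochastic shortest path problem, so it is finite and attained. It is the anypath cost of opportunistic routing \cite{LT,DGV}. We write $c(v,z)=c(v,\{z\})$. For $h:\V\to\mathbb R$ put
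\[
\Delta h(u)=h(u)-\min_{v\in N(u)}h(v)\ge0.
\]

\begin{lem}\label{basic}
The following statements hold.
\begin{enumerate}
\item If $h=c(\cdot,Y)$, then $\E\Delta h(u)\le1$ for all $u$.
\item If $h\ge0$ vanishes on $Y$, then $h(v)\le c(v,Y)\max_u\E\Delta h(u)$.
\item $c(v,Y)\le|\ov Y|$.
\item If a strategy started at $v$ makes at most $\gamma$ calls in expectation and informs an agent of $Y$ with probability at least $1/2$, then $c(v,Y)\le2\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
For 1), let $u$ call once and continue optimally from the best agent of $N(u)$. For 2), a call by $u$ lowers the minimum of $h$ over the informed agents by at most $\Delta h(u)$, and this minimum falls from $h(v)$ to $0$. For 3), take $h=c(\cdot,Y)$. Every sample contains a simple path from $v$ to $Y$, so $h(v)\le\sum_{u\notin Y}\Delta h(u)$. Now take expectations and use 1). For 4), repeat the strategy until it succeeds.
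\end{proof}

The next lemma is the basis of the broadcast protocol.

\begin{lem}\label{launch}
Let $z\in\V$ and let $1\le\rho\le m$ be an integer. If a uniformly random agent makes $\rho$ calls, then with probability at least $\rho/(2m)$ some agent $v$ with $c(v,z)\le\rho$ is informed.
\end{lem}

\begin{proof}
We may assume that $c(v,z)>\rho$ for some $v$. Let $h=\min\{c(\cdot,z),\rho\}$, and let $p_u$ be the probability that $N(u)$ contains an agent with $c(\cdot,z)\le\rho$. A simple path from $v$ to $z$ shows that $\sum_u\Delta h(u)\ge\rho$ in every sample. Truncation does not increase $\Delta$, so $\E\Delta h(u)\le1$. Also $\E\Delta h(u)\le\rho p_u$. Hence $\sum_u\min\{1,\rho p_u\}\ge\rho$, and the probability in question is
\[
\frac1m\sum_u\big(1-(1-p_u)^\rho\big)\ge\frac1{2m}\sum_u\min\{1,\rho p_u\}\ge\frac{\rho}{2m}.\qedhere
\]
\end{proof}

\subsection{Sets with a small boundary}

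In each strongly connected graph fix a spanning tree directed toward agent 1. Let $w(u,v)$ be the probability that $(u,v)$ is an edge of this tree, and let $w(X,Z)=\sum_{u\in X,\,v\in Z}w(u,v)$. The tree leaves every nonempty subset of $\V'$, so
\begin{equation}\label{cut}
w(X,\ov X)\ge1\qquad\text{for }\emptyset\ne X\subseteq\V'.
\end{equation}
By Lemma \ref{basic}(1), for all $u$ and all nonempty $Y$,
\begin{equation}\label{drift}
\sum_vw(u,v)\big(c(u,Y)-c(v,Y)\big)_+\le1.
\end{equation}
We first show that a set with a small boundary contains an agent that many of its members can reach cheaply.

\begin{lem}\label{hub}
Let $\emptyset\ne A\subseteq X\subseteq\V'$. There is $z\in X$ such that at least $|A|/(2w(X,\ov X))$ agents $v\in A$ satisfy $c(v,z)\le2|X|$.
\end{lem}

\begin{proof}
Put $\omega=w(X,\ov X)$ and, for $S\subseteq X$,
\[
\lambda(S)=w(X\setminus S,S)+\omega\,|A\cap S|/|A|.
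\]
We claim that some $z\in X$ satisfies $\lambda(S)\ge1$ whenever $z\in S\subseteq X$. Otherwise $X$ is covered by sets with $\lambda<1$. Take a minimal such cover $S_1,\dots,S_k$, and let $P_i$ be the set of agents covered only by $S_i$. The sets $P_i$ are nonempty and disjoint. An edge leaving $P_i$ either leaves $X$ or goes from $X\setminus S_j$ to $S_j$ for some $j\ne i$. Using \eqref{cut} and $\sum_j|A\cap S_j|\ge|A|$, we get the contradiction
\[
k\le\sum_iw(P_i,\ov{P_i})\le\omega+\sum_jw(X\setminus S_j,S_j)\le\sum_j\lambda(S_j)<k.
\]

Take $z$ as in the claim and let $S(\theta)=\{v\in X:c(v,z)\le\theta\}$. By \eqref{drift},
\[
\int_0^\infty w\big(X\setminus S(\theta),S(\theta)\big)\,d\theta=\sum_{u,v\in X}w(u,v)\big(c(u,z)-c(v,z)\big)_+\le|X|.
\]
Integrating $\lambda(S(\theta))\ge1$ over $[0,2|X|]$ gives $2|X|\le|X|+2|X|\,\omega\,|A\cap S(2|X|)|/|A|$, which is the assertion.
\end{proof}

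Let $\mathcal C\subseteq\V\times\V$ be a list of pairs. For each $s\in\{1,2,4,\dots,2^{\ell-1}\}$, choose by a fixed rule a maximal family of disjoint $s$-element sets $\Gamma\subseteq\V'$, each with a \emph{hub} $z\in\V$ such that $\Gamma\times\{z\}\subseteq\mathcal C$. We call these sets \emph{$s$-groups}. Let $F_s$ be the set of agents of $\V'$ that lie in no $s$-group. The groups depend only on $\mathcal C$.

For the rest of this section we fix an integer $\rho\ge1$ and assume that
\begin{equation}\label{contain}
c(v,z)\le8\rho\quad\Longrightarrow\quad(v,z)\in\mathcal C.
\end{equation}
Then $F_1=\emptyset$. Moreover,
\begin{equation}\label{expand}
w(X,\ov X)\ge\frac{|X\cap F_s|}{2s}\qquad\text{for }X\subseteq\V'\text{ with }|X|\le4\rho.
\end{equation}
Indeed, otherwise Lemma \ref{hub} with $A=X\cap F_s$ would produce a further $s$-group.

\begin{lem}\label{escape}
Let $s$ be a group size, and let $U\subseteq\V'$ with $|U|\le\rho$. There is $T\subseteq\V'$ with $|T|\le2\rho$ such that
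\[
c\big(v,\ov{X\cup T}\big)\le8\ell s
\]
for all $v\notin T$ and all $X\subseteq(F_s\cup U)\setminus T$ with $|X|\le2\rho$.
\end{lem}

\begin{proof}
Let $T$ minimize $\xi(S)=w(S,\ov S)-|S|/(4s)$ over the sets $S\subseteq F_s\cup U$ with $|S|\le4\rho$. From $\xi(T)\le\xi(\emptyset)=0$ and \eqref{expand} we get $(|T|-|U|)/(2s)\le|T|/(4s)$. Hence $|T|\le2\rho$.

For $X'\subseteq X$, the set $X'\cup T$ is admissible in the minimization. The inequality $\xi(X'\cup T)\ge\xi(T)$ gives
\begin{equation}\label{away}
w\big(X',\ov{X'\cup T}\big)\ge|X'|/(4s).
\end{equation}
Let $h=c(\cdot,\ov{X\cup T})$ and $X_\theta=\{u\in X:h(u)>\theta\}$ for $\theta\ge0$. We have $h\le\theta$ outside $X_\theta\cup T$. Therefore \eqref{away} and \eqref{drift} give
\[
2|X_{\theta+8s}|\le\int_\theta^\infty\frac{|X_y|}{4s}\,dy\le\sum_{u\in X_\theta}\sum_vw(u,v)\big(h(u)-h(v)\big)_+\le|X_\theta|.
\]
Since $|X|<2^\ell$, the set $X_{8\ell s}$ is empty.
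\end{proof}

\subsection{Random meeting points}

\emph{Mark} each group $\Gamma$ independently with probability $\min\{1,3|\Gamma|/\rho\}$. Let $Y$ consist of agent 1 and all members of marked groups. There are at most $m/s$ groups of size $s$. So, whether or not \eqref{contain} holds,
\begin{equation}\label{marks}
\E[\text{number of marked groups}]\le3\ell m/\rho.
\end{equation}
The following proposition is the main estimate of the paper.

\begin{prop}\label{meet}
If \eqref{contain} holds, then $\PP\big(c(a,Y)\le640\ell\rho\big)\ge9/10$ for every $a\in\V$.
\end{prop}

\begin{proof}
Let
\[
E(v)=\max\{c(v,\ov X):X\subseteq\V',\ |X|\le2\rho\}.
\]
By Lemma \ref{basic}(3), $E(v)\le\min\{2\rho,m\}$. Let $s(v)$ be the least $s\in\{1,2,4,\dots\}$ with $E(v)\le32\ell s$. If $s(v)>1$, then $E(v)>16\ell s(v)$. In particular $s(v)\le\min\{\rho,m\}$.

We describe a strategy started at $a$ that does not look at the marks. It keeps an informed \emph{base} $u$, initially $a$, and a list of \emph{collected} groups, each of which contains an informed agent. Let $M$ be the sum of the sizes of the collected groups. The strategy runs in rounds until agent 1 is informed or $M\ge\rho$. At the start of a round let $s=s(u)$, and let $U$ be the union of the collected $s$-groups. Then $|U|<\rho$.

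Suppose that $s=1$. Starting from $u$, inform an agent outside $U$, at expected cost at most $32\ell$. It is agent 1 or it forms a new $1$-group, which we collect. In both cases we add one to $M$.

Suppose that $s>1$, and take $T$ from Lemma \ref{escape}. Starting from $u$, inform an agent $v\notin T$, at expected cost at most $32\ell s$. If $s(v)<s$, make $v$ the base and end the round. Otherwise there is $X\subseteq\V'$ with $|X|\le2\rho$ and $c(v,\ov X)>16\ell s$. Put
\[
X'=\big(X\cap(F_s\cup U)\big)\setminus T.
\]
Starting from $v$, inform an agent $v'\notin X'\cup T$. By Lemma \ref{escape} this has expected cost at most $8\ell s$. By Lemma \ref{basic}(4) and the choice of $X$, we have $v'\in X$ with probability greater than $1/2$. In that case $v'\in\V'\setminus(F_s\cup U)$. So $v'$ lies in an $s$-group that has not been collected, and we collect it.

The quantity $\Phi=M-2s(u)$ never decreases and stays in $[-2\rho,2\rho]$. Given the past, a round has expected cost at most $40\ell s$, and it increases $\Phi$ by at least $s$ with probability at least $1/2$. Hence the strategy stops with probability one, and its expected cost is at most $80\ell\cdot4\rho=320\ell\rho$.

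Given the outcome of the strategy, the probability over the marks that no agent of $Y$ was informed is at most $e^{-3}<1/20$. By Markov's inequality, with probability at least $9/10$ the marks are such that the strategy informs an agent of $Y$ with probability at least $1/2$. Lemma \ref{basic}(4) completes the proof.
\end{proof}

\section{Triggering on arbitrary graph sequences}

\subsection{Frames and blocks}

We divide time into \emph{frames}. A frame is one \emph{active} window followed by a fixed number $O(m^3)$ of further windows. The \emph{graph of the frame} is the union graph of its active window, which is strongly connected. A \emph{call} by $u$ now means that $u$ sends one vector at all $B$ steps of the active window. It is heard by the out-neighbors of $u$ in the graph of the frame.

During the active window each agent sends its label as a control message, so every agent learns its in-neighbors in the graph of the frame. One bit can be passed from one agent to all others in $m-1$ windows: every agent who knows that the bit is $1$ says so at every step. In the remaining windows, the agents use this method first to send the graph of the frame to agent 1, and then to distribute $O(m^2)$ bits of instructions from agent 1. There will be at most $m$ vectors in transit, called \emph{tokens}. The instructions name the holder of each token, say who calls in the next frame, and say when to add tokens or to stop. Thus we may describe all protocols from the viewpoint of a scheduler who knows the graphs of all \emph{earlier} frames.

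Set
\[
N_0=321m^6,\qquad L=800m^6N_0^2,\qquad W=L^2.
\]
A \emph{block} consists of $W$ consecutive frames, and an \emph{epoch} consists of $L$ consecutive blocks. An epoch lasts $O(m^{57}B)$ steps. Let $\mu_b$ be the law of the graph of a uniformly random frame of block $b$, and let $c_b$ be the cost of Section III for $\mu=\mu_b$. The scheduler knows $c_b$ only after block $b$.

Each procedure below uses fresh random bits and is analyzed conditionally on the history before it starts. By Assumption \ref{graph}, the graphs that it meets are then deterministic.

\subsection{Forwarding one token}

Algorithm \ref{forward} moves a token from an agent $a$ toward a nonempty set $Y$ at a given \emph{price} $\kappa\ge1$. It adapts backpressure routing \cite{TE,AL,NU}, with the probability $p(v)$ that the token is at $v$ in the role of the queue length at $v$. The triggering rate of an agent increases when a call would have lowered the height $h$ by more than the threshold $\theta$, and it decreases otherwise.

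\begin{algorithm}
\caption{Forwarding from $a$ to $Y$ at price $\kappa$}\label{forward}
\begin{algorithmic}[1]
\REQUIRE Replace $\kappa$ by $\min\{\kappa,m\}$. Set $\beta=1/(20m^3)$, $\theta=\beta/(2\kappa)$, $\eta=\theta/(2mW)$. Let $p$ be the point mass at $a$.
\FOR{each block}
\STATE Set $h(v)=\min\{p(v),\beta\}$ for $v\notin Y$ and $h(v)=0$ for $v\in Y$.
\STATE Set $A=\{u:h(u)\ge2\theta\}$, and $r_u=0$ for $u\in A$.
\FOR{each frame of the block}
\STATE If the holder $u$ is in $A$, it calls with probability $\eta r_u/p(u)$.
\STATE Learn the graph of the frame. For each $u\in A$ let $\sigma(u)$ minimize $h$ over $u$ and its out-neighbors. Break ties in favor of $u$, and then by label.
\STATE If the holder $u$ called, the new holder is $\sigma(u)$.
\STATE For each $u\in A$, move mass $\eta r_u$ from $p(u)$ to $p(\sigma(u))$.
\STATE For each $u\in A$, set $g_u=h(u)-h(\sigma(u))-\theta$ and replace $r_u$ by the projection of $r_u+g_u/(\beta\sqrt W)$ onto $[0,1]$.
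\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{online}
Run Algorithm \ref{forward} for at most $L$ consecutive blocks. The expected number of calls is at most $8\kappa$. If $c_b(a,Y)\le\kappa$ for at least $N_0$ of these blocks, then the token ends in $Y$ with probability at least $1-1/(10m^2)$.
\end{lem}

\begin{proof}
We may assume that $a\notin Y$ and, since $c_b\le m$, that $\kappa\le m$. Below, $\sum_{\rm fr}$ is a sum over the frames of block $b$. Put $\nu_b=\eta\sum_{\rm fr}\sum_{u\in A}r_u\le\theta/2$. Then $p(u)\ge2\theta-\theta/2\ge\eta$ for $u\in A$ throughout the block, so the calling probabilities are valid. The quantities $p,h,r,g$ depend only on the graphs. By induction $p$ is the law of the holder, and $\nu_b$ is the expected number of calls in block $b$.

Since $|g_u|\le\beta$, the regret bound for online gradient ascent \cite{Z} gives
\begin{equation}\label{regret}
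\sum\nolimits_{\rm fr}r_ug_u\ge\Big(\sum\nolimits_{\rm fr}g_u\Big)_+-\beta\sqrt W.
\end{equation}
To see this, let $\gamma=1/(\beta\sqrt W)$ and let $r_u^+$ be the updated rate. For $y\in\{0,1\}$, sum the inequality $(r_u^+-y)^2\le(r_u-y)^2+2\gamma g_u(r_u-y)+\gamma^2\beta^2$ over the block.

Call a block \emph{useful} if $c_b(a,Y)\le\kappa$ and $p(a)\ge\beta$ at its start. In a useful block, Lemma \ref{basic}(2) gives an agent $u$ with $\E_{\mu_b}\Delta h(u)\ge\beta/\kappa=2\theta$. This agent belongs to $A$, and $\sum_{\rm fr}g_u\ge\theta W$.

Let $\Psi(p)=\sum_{v\notin Y}\int_0^{p(v)}\min\{y,\beta\}\,dy$. Then $0\le\Psi\le\beta$, the gradient of $\Psi$ is $1$-Lipschitz, and this gradient equals $h$ at the start of a block. The change $\delta$ of $p$ during block $b$ satisfies $\|\delta\|^2\le2\nu_b^2\le\theta\nu_b$. Hence the change of $\Psi$ is at most
\[
\langle h,\delta\rangle+\tfrac12\|\delta\|^2\le-\eta\sum\nolimits_{\rm fr}\sum_{u\in A}r_ug_u-\frac\theta2\nu_b.
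\]
Let $N'$ be the number of useful blocks. Summing over the blocks and using \eqref{regret}, we obtain
\[
\frac\theta2\sum_b\nu_b+\eta\theta WN'\le\beta+L\eta m\beta\sqrt W\le2\beta.
\]
Thus $\sum_b\nu_b\le8\kappa$ and $N'\le16m\kappa^2/\beta\le320m^6<N_0$.

If $N_0$ blocks satisfy $c_b(a,Y)\le\kappa$, it follows that $p(a)<\beta$ at the start of some block. An agent $v\notin Y$ with $p(v)\ge\beta$ at the start of a block has maximal height, so it gains no mass in that block. Any other agent gains at most $\theta/2\le\beta$. So for $v\notin Y$ the inequality $p(v)\le2\beta$ persists once it holds at the start of a block. It holds initially for $v\ne a$. At the end we therefore have $\sum_{v\notin Y}p(v)\le2m\beta=1/(10m^2)$.
\end{proof}

\subsection{Choosing a stable interval}

Divide an epoch into $20m^3N_0$ \emph{stretches}, and each stretch into $20m^3$ \emph{intervals} of $2N_0$ blocks. Given a radius $\Lambda$, call a pair $(v,z)$ \emph{close} in block $b$ if $c_b(v,z)\le\Lambda$. Choose an interval $I$ of the epoch uniformly at random. Let $\mathcal C$ be the set of pairs that are close in some block that precedes $I$ in the same stretch. The scheduler knows $\mathcal C$ when $I$ begins. The idea of predicting an arbitrary sequence at a randomly chosen time appears in \cite{Dr}.

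\begin{lem}\label{stable}
With probability at least $1-1/(10m)$, both of the following statements hold.
\begin{enumerate}
\item Every pair that is close in a block of $I$ belongs to $\mathcal C$.
\item Every pair in $\mathcal C$ is close in at least $N_0$ blocks of the epoch after $I$.
\end{enumerate}
\end{lem}

\begin{proof}
If 1) fails, then for some pair, $I$ contains the first block of its stretch in which that pair is close. Each stretch has at most $m^2$ such intervals. If 2) fails, then for some pair, the stretch of $I$ is among the last $N_0$ stretches containing a block in which that pair is close. There are at most $m^2N_0$ such stretches. Each event has probability at most $1/(20m)$.
\end{proof}

\subsection{Proof of Theorem \ref{sum}}

\begin{prop}\label{gather}
Agent 1 can obtain $\sum_iv_i$ with $O(m\ell^3)$ expected calls in $O(\ell)$ expected epochs.
\end{prop}

\begin{proof}
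Each $v_i$ is initially a token held by agent $i$. At the end of every epoch, tokens with the same holder are added and become one token. The sum of all tokens is thus invariant. Suppose that $k\ge1$ tokens are held in $\V'$ at the start of an epoch. Put $\rho=\lceil30\ell m/k\rceil$ and proceed as follows.
\begin{enumerate}
\item Choose $I$ and $\mathcal C$ as above with $\Lambda=8\rho$. When $I$ begins, form the groups of $\mathcal C$, mark them, and define $Y$ as in Section III.
\item During $I$, forward each of the $k$ tokens to $Y$ at price $640\ell\rho$.
\item During the rest of the epoch, forward each token whose holder is in a marked group to the hub of one such group, at price $8\rho$.
\end{enumerate}
The tokens are forwarded in parallel, and calls for different tokens are counted separately. By Lemma \ref{online}, the expected number of calls in the epoch is $O(k\ell\rho)=O(m\ell^2)$.

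Consider a token that starts at $a$. The conclusion of Lemma \ref{stable} fails with probability at most $1/20$. Fix an interval $I$ for which it holds. Then \eqref{contain} holds for $\mu_b$ for each block $b$ of $I$. By Proposition \ref{meet}, the expected fraction of these blocks with $c_b(a,Y)>640\ell\rho$ is at most $1/10$. So, except with probability $1/5$, at least $N_0$ of them satisfy the hypothesis of Lemma \ref{online} in step 2. The hypothesis in step 3 holds by Lemma \ref{stable}(2). The two forwardings then fail with total probability at most $1/20$.

Hence the token ends at agent 1 or at the hub of a marked group with probability at least $7/10$. By \eqref{marks}, the expected number of tokens in $\V'$ after the epoch is at most
\[
3k/10+3\ell m/\rho\le k/2.
\]
The expected number of epochs until no token remains in $\V'$ is therefore at most $\sum_{j\ge0}\min\{1,2^{-j}m\}\le\ell+2$.
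\end{proof}

The broadcast uses a hierarchy of random samples, a device familiar from distance oracles \cite{TZ}.

\begin{prop}\label{broadcast}
A vector held by agent 1 can be given to all agents with $O(m\ell^2)$ expected calls in $O(\ell)$ expected epochs.
\end{prop}

\begin{proof}
For $0\le j<\ell$, let $Z_j$ be a list of $n_j=\lceil2^{1-j}m\ln(10m^2)\rceil$ independent uniformly random agents. Put $Z_{-1}=\V$ and $n_{-1}=m$. An \emph{attempt} takes $\ell+1$ epochs. In the first, a copy of the vector is forwarded from agent 1 to each agent of $Z_{\ell-1}$ at price $m$. Then, for $j=\ell-1,\dots,0$, one epoch is used as follows.
\begin{enumerate}
\item Choose $I$ as above with $\Lambda=2^j$, and let $b$ be its first block.
\item For each entry of $Z_j$, draw $2^j$ independent uniformly random frames of block $b$. The agent calls in these frames if it has the vector.
\item For each agent $z$ of $Z_{j-1}$, choose an agent $v$ that has the vector and satisfies $c_b(v,z)\le2^j$, if there is one. In the blocks after $I$, forward a copy from $v$ to $z$ at price $2^j$.
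\end{enumerate}
Since $2^jn_j=O(m\ell)$, Lemma \ref{online} bounds the expected number of calls in an attempt by
\[
8mn_{\ell-1}+\sum_{j=0}^{\ell-1}2^j(n_j+8n_{j-1})=O(m\ell^2).
\]

The first epoch fails with probability at most $1/(10m)$. For each later epoch, consider three bad events. The first is that the conclusion of Lemma \ref{stable} fails. The second is that the calls drawn in step 2, if all were made, would miss $\{v:c_b(v,z)\le2^j\}$ for some $z$. Since $Z_j$ is independent of $b$, Lemma \ref{launch} bounds its probability by $m(1-2^j/(2m))^{n_j}\le1/(10m)$. The third is that a forwarding fails although the hypothesis of Lemma \ref{online} holds. Each of the three events has probability at most $1/(10m)$.

If all agents of $Z_j$ have the vector and no bad event occurs, then all agents of $Z_{j-1}$ receive it. An attempt thus fails with probability at most $(3\ell+1)/(10m)<1/2$. The scheduler sees whether it has failed, and repeats it until it succeeds.
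\end{proof}

\begin{proof}[Proof of Theorem \ref{sum}]
Apply Propositions \ref{gather} and \ref{broadcast}. A call consists of $B$ transmissions of one vector, and an epoch lasts $O(m^{57}B)$ steps. Every control message is a label or a single bit.
\end{proof}

\section{Complexity estimates}

\subsection{Proof of Theorem \ref{upper}}

Let $f_i^\alpha(x)=\min_y\{f_i(y)+\|y-x\|^2/(2\alpha)\}$ and $f^\alpha=\sum_if_i^\alpha$. The function $f_i^\alpha$ is convex, its gradient $(x-\prox_{\alpha f_i}(x))/\alpha$ is $1/\alpha$-Lipschitz, and $f_i-\alpha D^2/2\le f_i^\alpha\le f_i$ \cite[Chs.~6 and 10]{Beck}. Algorithm \ref{outer} is therefore the method FISTA with stepsize $\alpha/m$ for minimizing $f^\alpha$ on the ball of radius $R$. By \cite[Theorem 4.4]{BT},
\[
f^\alpha(x(K))-\min_{\|x\|\le R}f^\alpha(x)\le\frac{2mR^2}{\alpha(K+1)^2}.
\]
It follows that
\[
f(x(K))-f(x^*)\le\frac{2mR^2}{\alpha K^2}+\frac{m\alpha D^2}2=\frac{2mDR}K\le\varepsilon mDR.
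\]
The bounds on triggers and time follow from $K$ applications of Theorem \ref{sum}. Since $\Pi_R$ only rescales its argument, this is a span algorithm.

For the deterministic algorithm, compute each sum by flooding. For $m-1$ windows, every agent sends all the vectors $v_i$ that it knows at every step. This uses fewer than $m^2B$ triggers per iteration.\qed

\subsection{Proof of Theorem \ref{lower}}

We use a chain of coordinates split between two sets of agents, as in \cite{AS,SBBLM}. Put $n=\lfloor1/(24\varepsilon)\rfloor$ and $q=\lfloor m/3\rfloor$. Then $n\ge\max\{2,1/(48\varepsilon)\}$ and $q\ge\max\{2,m/4\}$. Let $\V_0=\{1,\dots,q\}$ and $\V_1=\{m-q+1,\dots,m\}$. The other agents, at least $m/3$ in number, are called \emph{middle} agents.

With the constants $x_0=R/\sqrt n$ and $\gamma=R/(4n)$, define for $e\in\{0,1\}$
\[
\varphi_e(x)=\Big(\gamma^2+\sum_{0\le j<n,\ j\equiv e\ (\mathrm{mod}\ 2)}(x_{j+1}-x_j)^2\Big)^{1/2}.
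\]
These functions are convex, differentiable and $\sqrt2$-Lipschitz. Let $f_i=D\varphi_e/\sqrt2$ for $i\in\V_e$, and let $f_i=0$ for the middle agents. The point whose first $n$ coordinates equal $x_0$ and whose other coordinates vanish is a minimizer of norm $R$, and there $\varphi_0+\varphi_1=2\gamma$. If $x_n=0$, the Cauchy--Schwarz inequality gives $\varphi_0(x)+\varphi_1(x)\ge x_0/\sqrt n=R/n$. In that case
\[
f(x)-f(x^*)\ge\frac{qDR}{2\sqrt2\,n}\ge2\varepsilon mDR.
\]
So on every admissible graph sequence, the output satisfies $x_n\ne0$ with probability at least $1/2$.

A \emph{relay} from $\V_e$ to $\V_{1-e}$ is a sequence of data messages at increasing times. The first is sent from $\V_e$, each later one is sent by a receiver of the previous one, and the last is received in $\V_{1-e}$.

\begin{lem}\label{relay}
If the output satisfies $x_n\ne0$, then the execution contains $n-1$ successive relays that alternate in direction, the first from $\V_0$ to $\V_1$.
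\end{lem}

\begin{proof}
For $0\le j<n$, let $H_j$ be the span of the first $j$ coordinate vectors. If $i\notin\V_{j\bmod2}$, then $\nabla f_i$ maps $H_j$ into itself. So does $\prox_{\alpha f_i}$, because at the minimizer of the proximal objective over $H_j$, its gradient both lies in $H_j$ and is orthogonal to $H_j$.

Suppose that an agent has a vector outside $H_j$. Follow data messages with vectors outside $H_j$ backward in time. We arrive at an agent $i$ that had such a vector before receiving one, so $i\in\V_{j\bmod2}$. If $j\ge1$, then $H_{j-1}$ is closed under the operations of $i$, so $i$ had earlier received a vector outside $H_{j-1}$. Tracing that vector backward in the same way gives a relay from $\V_{(j-1)\bmod2}$ to $i$. Apply this argument for $j=n-1,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(1)]
For $B=1$, use the fixed cycle $1\to2\to\dots\to m\to1$. For $B\ge2$, draw the graph sequence at random as follows. The edges $(1,2)$ and $(m,1)$ are always present. Each agent $i$ with $2\le i<m$ has a single out-edge, which points to $i+1$ at one step of each window and to agent 1 at all other steps. That step is uniform in the \emph{part} of $i$, which is the first $\lfloor B/2\rfloor$ steps of the window if $i$ is even and the last $\lfloor B/2\rfloor$ steps if $i$ is odd. All choices are independent. Assumption \ref{graph} holds for every outcome, and all out-degrees are constant.

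A middle agent $i$ hears only agent $i-1$, and hears nothing during its own part. Its triggers in that part are determined by the random bits of the algorithm and the graphs before the part begins. They are therefore independent of the step at which $(i,i+1)$ appears. So the expected number of triggers of $i$ is at least $\max\{1,\lfloor B/2\rfloor\}\ge B/3$ times the expected number heard by $i+1$. This also holds for $B=1$.

Every relay from $\V_0$ to $\V_1$ uses the edge $(i,i+1)$. By Lemma \ref{relay}, with probability at least $1/2$ there are at least $\lfloor n/2\rfloor\ge n/3$ successive relays of this kind. The expected number of triggers is thus at least
\[
\frac m3\cdot\frac B3\cdot\frac12\cdot\frac n3\ge\frac{mB}{2592\,\varepsilon}.
\]
Some fixed graph sequence attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(2)]
We construct the sequence by simulating the algorithm, in the manner of the adaptive adversaries of \cite{KLO,AKKMP}. Every agent will always have exactly one out-edge, so the triggers at time $t$ are determined before we choose $\mathcal G(t)$. We keep an index $e$ and a set $S$ with $\V_e\subseteq S\subseteq\ov{\V_{1-e}}$. Initially $e=0$ and $S=\V_0$. Call a window \emph{full} if all agents of $S$ trigger at all its steps. The graph is chosen as follows.
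\begin{itemize}
\item If some agent of $S$ does not trigger, use a Hamiltonian cycle whose only edge leaving $S$ starts at that agent.
\item At the last step of a full window, use a Hamiltonian cycle whose only edge leaving $S$ ends at a middle agent, and add this agent to $S$. If all middle agents are already in $S$, use any Hamiltonian cycle and \emph{switch}: replace $e$ by $1-e$ and reset $S$ to the new $\V_e$.
\item Otherwise use two disjoint cycles, one on $S$ and one on $\ov S$.
\end{itemize}
Each window contains a Hamiltonian cycle. Since the algorithm is deterministic, the construction defines a fixed sequence, and Assumption \ref{graph} holds.

Between switches, a data message from $S$ reaches only agents that are in $S$ or join it at once. By induction, the $j$th relay of Lemma \ref{relay} cannot be completed before the step of the $j$th switch. So there are at least $n-1$ switches. Each switch takes at least $m/3$ full windows, and each full window has at least $qB$ triggers. The number of triggers is therefore at least
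\[
(n-1)\cdot\frac m3\cdot\frac{mB}4\ge\frac{m^2B}{1152\,\varepsilon}.\qedhere
\]
\end{proof}

\section{Conclusion}

We studied the number of vector transmissions needed for Lipschitz convex optimization on oblivious time-varying directed graphs, with labeled agents, known $m$ and $B$, and free cost-independent control messages. For span algorithms in high dimension, the optimal number of triggers per agent is $\Theta(mB/\varepsilon)$ for deterministic rules, and it lies between $\Omega(B/\varepsilon)$ and $O(B\log^3m/\varepsilon)$ for randomized rules. We have not determined the exact power of the logarithm, the least running time compatible with this number of triggers, or the complexity when control messages are counted as well.

\end{document}
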